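\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\Rel}{Rel}

\title[Counting Matroid Bases with Nearly Optimally Many Queries]{Counting Matroid Bases with $\widetilde O(m+r^2/\varepsilon^2)$ Independence Queries, and a Nearly Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The number of bases of a rank-$r$ matroid on $m$ elements can be approximated within a factor $1\pm\eps$ by a randomized algorithm making $\tO(m+r^2/\eps^2)$ independence queries. This is optimal up to logarithmic factors when $m\geq2r$ and $2^{-cr}\leq\eps\leq1/10$, for an absolute constant $c>0$. The hard instances are general matroids, not graphs. The same algorithm approximates all-terminal reliability, with arbitrary edge failure probabilities, in $\tO(m+n^2/\eps^2)$ arithmetic operations on graphs with $n$ vertices and $m$ edges. The main tool is a sparsification theorem for distributions with a log-concave generating polynomial.
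\end{abstract}

\maketitle

\section{Introduction}

Counting the bases of a matroid is one of the central problems of approximate counting. It includes counting the spanning trees of a graph, and counting its forests or connected spanning subgraphs of a given size.

Let $\mathcal M$ be a matroid of rank $r\geq1$ on a set $E$ of $m$ elements. An \emph{independence query} asks whether a given subset of $E$ is independent. For a vector $x$ and a set $S$, write $x^S:=\prod_{e\in S}x_e$. Given positive weights $\lambda$, the partition function is
\[
Z_{\mathcal M}(\lambda):=\sum_{S\text{ a base of }\mathcal M}\lambda^S .
\]
An algorithm \emph{$\eps$-approximates} a number $Z$ if its output lies in $[(1-\eps)Z,(1+\eps)Z]$ with probability at least $3/4$. Throughout, $0<\eps\leq1/10$, real arithmetic has unit cost, and $\tO$ hides powers of $\log(m/\eps)$ unless stated otherwise.

Anari, Liu, Oveis Gharan and Vinzant \cite{ALOV19} gave the first polynomial-time approximation scheme. One sample can now be drawn with $\tO(m)$ queries, using the mixing bound of \cite{ALOVV21}, and simulated annealing \cite{SVV09} then counts with $\tO(mr/\eps^2)$ queries. Anari and Derezi\'nski \cite{AD20} obtained the incomparable bound $(m+\eps^{-2})\operatorname{poly}(r,\log m)$.

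Sparsification does better in two special cases. Anari, Liu and Vuong \cite{ALV22} reduced sampling from a strongly Rayleigh distribution, such as random spanning trees, to sampling on $\tO(r)$ elements. Feng, Guo and Zhang \cite{FGZ26} contracted highly connected subgraphs to speed up Ising sampling. They observed that this also lowers the cost of all-terminal reliability from $\tO(mn/\eps^2)$ \cite{CGZZ24} to $\tO_p(m+n^2/\eps^2)$, when all edges fail with the same constant probability $p$. The first argument needs negative dependence, which general matroids lack. The second needs constant weights.

This leaves two questions. Does every weighted matroid admit such a bound? And is the quadratic term necessary? That term is known as the quadratic barrier. It has been broken for some spin systems \cite{AFFGW24}, while Kolmogorov's lower bound \cite{Kol18} concerns only algorithms that see nothing but the energies of Gibbs samples. We answer both questions for independence queries.

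\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item A polynomial-time algorithm $\eps$-approximates $Z_{\mathcal M}(\lambda)$, for every matroid and all positive weights, with $\tO(m+r^2/\eps^2)$ independence queries.
\item Let $m\geq2r$ and $r\geq C\log(1/\eps)$. Any algorithm that $\eps$-approximates the number of bases of every rank-$r$ matroid on $m$ elements makes
\[
\Omega\left(m+\frac{r^2}{\eps^2\log^6(r/\eps)}\right)
\]
independence queries in the worst case.
\end{enumerate}
\end{theorem}

In particular, when $m=2r$, sampling takes $\tO(m)$ queries but counting takes $\widetilde\Omega(m^2)$, whatever method is used. For graphs, the algorithm can be implemented in time proportional to its query count, up to logarithmic factors. This removes all restrictions on the probabilities from the reliability bound of \cite{FGZ26}.

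\begin{theorem}\label{thm:rel}
Let $G$ be a connected multigraph with $n$ vertices and $m$ edges, where edge $e$ fails independently with an arbitrary probability $p_e\in(0,1)$. The probability $\Rel(G)$ that $G$ stays connected can be $\eps$-approximated in time $\tO(m+n^2/\eps^2)$. The hidden factors do not depend on the $p_e$.
\end{theorem}

We do not prove that Theorem~\ref{thm:rel} is optimal for graphs, and we do not improve the Ising sampler of \cite{FGZ26}.

\subsection{Algorithm Overview}

Let $g(x):=\sum_{S\subseteq E}c_Sx^S$ be a nonzero polynomial with nonnegative coefficients. For $w\geq0$ with $g(w)>0$, define
\[
\mu^w(S):=\frac{c_Sw^S}{g(w)},\qquad \mu^w_e:=\Pr_{S\sim\mu^w}(e\in S),\qquad \mu:=\mu^{\one}.
\]
We call $\mu$ \emph{log-concave} if $\log g$ is concave on the positive orthant. In that case every $\mu^w$ is log-concave. Weighted bases of a matroid have this property \cite{AOV18}.

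A \emph{restricted sampler} receives weights $w$ with support $T$, a set $S\subseteq T$ with $c_S>0$, and an error $\delta$. It returns a sample within total variation distance $\delta$ of $\mu^w$, at cost $(1+|T|)\operatorname{polylog}(m/\delta)$. Cost may mean time or queries. Both of our algorithms are instances of one reduction.

\begin{theorem}\label{thm:general}
Let $\mu$ be log-concave on $m$ elements. Suppose we are given a restricted sampler, one set in the support of $\mu$, and $r\in[1,m]$ with $\Ex_\mu|S|\leq r$.
\begin{enumerate}
\item We can draw $k$ samples, jointly within total variation distance $\eta$ of $\mu^{\otimes k}$, at cost $(m+kr)\operatorname{polylog}(mk/\eta)$.
\item We can $\eps$-approximate $g(\one)$ at cost $\tO(m+r^2/\eps^2)$, plus one evaluation of a coefficient $c_S$.
\end{enumerate}
The time spent outside the restricted sampler obeys the same bounds.
\end{theorem}

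Part (1) extends the sparsification of \cite{ALV22} from strongly Rayleigh to log-concave distributions. The proof has two ingredients.

The first replaces negative dependence. Let $\phi$ be a probability law on $[0,s]$ with mean $1$. To generate \emph{$\phi$-planted weights}, draw $S\sim\mu$ and then draw the $w_e$ independently, from $\phi$ if $e\notin S$ and from the size-biased law $x\,\phi(dx)$ if $e\in S$. Thus $w$ has density $g(w)/g(\one)$ with respect to $\phi^{\otimes E}$. For a ground set of size $N$ and $\delta\in(0,1)$, put
\[
\Lambda:=40\log^2(3N/\delta).
\]

\begin{theorem}[Log-concave sparsification]\label{thm:sparse}
Let $\mu$ be log-concave on $N$ elements, with $\mu_e\leq a$ for all $e$. Let $\phi$ be as above, with $as\Lambda\leq1$. With probability at least $1-\delta$, $\phi$-planted weights satisfy $\mu^w_e\leq2aw_e$ for all $e$.
\end{theorem}

The second ingredient concerns the \emph{field dynamics} of Chen, Feng, Yin and Zhang \cite{CFYZ21}, with parameter $\theta$. From a set $S$, it forms $T\supseteq S$ by adding every other element independently with probability $\theta$. It then draws the next set from $\mu^{\one_T/\theta}$, which is the conditional law of $S\sim\mu$ given $T$. Hence $\mu$ is stationary.

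\begin{theorem}[Mixing of the field dynamics]\label{thm:mix}
Let $\mu$ be log-concave on $N$ elements, with $\mu_e\leq a$ for all $e$. Assume $a\geq1/N$ and $\theta:=a\Lambda<1$. Let $(W,S_0)$ be a random pair such that the law of $S_0$ is at most $M\mu$ pointwise. Run the field dynamics from $S_0$, with fresh randomness, for $k\geq\log^2N\cdot\log(1/\delta)$ steps. Then the law of $(W,S_k)$ is within total variation distance $\sqrt{MN^3\delta}$ of $\operatorname{Law}(W)\otimes\mu$.
\end{theorem}

The variable $W$ will be the history of the algorithm, so each run gives a nearly independent sample. When $a=O(r/N)$, each step involves only $\tO(r)$ elements. The proof follows the average-case entropy argument of \cite{ALV22}, in the continuous form of Chen and Eldan \cite{CE22}.

Counting raises one more difficulty. Annealing changes the marginals, and recomputing them at each of its $\tO(\sqrt r)$ stages would cost $\tO(m\sqrt r)$. We avoid this with a random smooth path of weights, every point of which is planted. Theorem~\ref{thm:sparse} then bounds the marginals along the whole path.

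\section{A Sparsification for Log-Concave Distributions}

We reveal the weights in a random order and follow the gradient of $\log g$. Its fluctuations are controlled by the next lemma.

\begin{lemma}\label{lem:hessian}
Let $w\geq0$ satisfy $g(w)>0$, and put $q:=\nabla\log g(w)$ and $H:=-\nabla^2\log g(w)$. Suppose $q_e\leq b$ for all $e$, and $w_f=1$ for all $f$ in a set $R$. Then for every $e$,
\[
\max_f|H_{ef}|\leq b^2\qquad\text{and}\qquad\sum_{f\in R}H_{ef}^2\leq b^3 .
\]
\end{lemma}

\begin{proof}
Log-concavity and continuity give $H\succeq0$. Since $g$ is multi-affine, $H_{ee}=q_e^2$. Therefore $|H_{ef}|\leq q_eq_f\leq b^2$.

On $R$, the vector $q$ lists the marginals of $\mu^w$, and $H_{RR}$ is $\operatorname{diag}(q_R)$ minus the covariance matrix of the indicators $\one\{f\in S\}$. Hence $H_{RR}\preceq bI$. Let $v_f:=H_{ef}$ on $R$ and $v_f:=0$ elsewhere. The Cauchy--Schwarz inequality for the form $H$ gives
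\[
\|v\|^4=(Hv)_e^2\leq H_{ee}\cdot v^{\mathsf T}Hv\leq b^3\|v\|^2.\qedhere
\]
\end{proof}

\begin{proposition}[Freedman \cite{Fre75}]\label{prop:freedman}
Suppose a martingale has increments bounded in absolute value by $\beta$, and conditional variances summing to at most $V$. The probability that it ever exceeds its initial value by $x$ is at most $\exp\bigl(-x^2/(2V+2\beta x/3)\bigr)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Reveal the weights in an independent uniformly random order. At a given stage, let $R$ be the unrevealed set, and let $\bar w$ equal $w$ outside $R$ and $1$ on $R$. Define $q$ and $H$ at $\bar w$.

Because $g$ is multi-affine and $\phi$ has mean $1$, the revealed weights have density $g(\bar w)/g(\one)$. So $g(\bar w)>0$ almost surely. If the next element is $f$, its weight $x$ has conditional density $1+(x-1)q_f$ with respect to $\phi$. Revealing it changes $q_e$ to
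\begin{equation}\label{eq:update}
q_e'=\frac{q_e+(x-1)\,\partial_e\partial_fg(\bar w)/g(\bar w)}{1+(x-1)q_f}
=q_e-\frac{(x-1)H_{ef}}{1+(x-1)q_f}.
\end{equation}

Stop as soon as some $q_e$ exceeds $2a$. Until then the denominator in \eqref{eq:update} is at least $1/2$, since $s\geq1$ and $a\leq1/\Lambda$. The denominator cancels the conditional density, and $\int(x-1)\,d\phi=0$. Thus each stopped process $q_e$ is a martingale.

Apply Lemma~\ref{lem:hessian} with $b=2a$. Each increment has absolute value at most $8a^2s$. The variance of $\phi$ is at most $s$ and $f$ is uniform in $R$, so the conditional variance of an increment is at most
\[
\frac{2s}{|R|}\sum_{f\in R}H_{ef}^2\leq\frac{16a^3s}{|R|}.
\]
These bounds sum to at most $16a^3s\log(3N)$. Initially $q_e=\mu_e\leq a$. By Proposition~\ref{prop:freedman}, a given $e$ stops the process with probability at most
\[
\exp\left(-\frac1{38as\log(3N)}\right)\leq\frac\delta N .
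\]
If the process never stops, then at the end $\mu_e^w=w_eq_e\leq2aw_e$ for every $e$.
\end{proof}

\section{Preliminaries for Markov chain analysis}

\subsection{Moments and Entropy}

Write $\KL\nu\mu$ for relative entropy, and let $\psi(x,y):=x\log(x/y)-x+y\geq0$, with $\psi(0,y)=y$. The last inequality below is a form of entropic independence \cite{AJKPV22}.

\begin{lemma}\label{lem:tangent}
Let $\mu$ be log-concave, let $u$ be a positive vector, and let $\nu\ll\mu$. Then
\begin{align}
\Ex_\mu[u^S]&\leq\exp\Bigl(\sum_e\mu_e(u_e-1)\Bigr),\label{eq:tangent}\\
\frac{\Ex_\mu[(u^S)^2]}{\Ex_\mu[u^S]^2}&\leq\exp\Bigl(\sum_e\mu^u_e\,(u_e+u_e^{-1}-2)\Bigr),\label{eq:second}\\
\sum_e\psi(\nu_e,\mu_e)&\leq\KL\nu\mu.\label{eq:EI}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:tangent} says that $\log g$ lies below its tangent at $\one$. The left side of \eqref{eq:second} equals $\Ex_{\mu^u}[u^S]\,\Ex_{\mu^u}[1/u^S]$, and \eqref{eq:tangent} bounds both factors. For \eqref{eq:EI}, combine $\KL\nu\mu\geq\Ex_\nu[\log u^S]-\log\Ex_\mu[u^S]$ with \eqref{eq:tangent} and maximize over $u$.
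\end{proof}

Taking $u=2\cdot\one$ gives a tail bound for the size:
\begin{equation}\label{eq:size}
\Ex_\mu\bigl[2^{|S|}\bigr]\leq\exp\bigl(\Ex_\mu|S|\bigr).
\end{equation}

\subsection{Splitting Elements}\label{sec:split}

We use the isotropic transformation of \cite{AD20}. Suppose that $b_e>0$, $b_e\geq\mu_e$ and $\sum_eb_e\leq B$. Put $a:=B/m$, and replace $e$ by $\lceil b_e/a\rceil$ copies. In $g$, substitute for $x_e$ the average of the variables of its copies.

The new polynomial is multi-affine and log-concave, and has the same value at $\one$. Its ground set has size $N\in[m,2m]$, and all its marginals are at most $a$. It also inherits a restricted sampler: average the weights over copies, call the old sampler, and pick one copy of each returned element in proportion to its weight.

\section{Mixing time of the field dynamics}

\subsection{Entropy Along the Thinning}

Fix $\nu\ll\mu$ and $t\in(0,1)$. Form $T$ from $S$ by adding each other element with probability $t$. Let $\alpha_t$ and $\beta_t$ be the laws of $T$ when $S\sim\nu$ and $S\sim\mu$, respectively. Let $\nu_T$ and $\mu_T=\mu^{\one_T/t}$ be the corresponding conditional laws of $S$. The chain rule gives
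\begin{equation}\label{eq:chain}
J(t):=\sum_T\alpha_t(T)\KL{\nu_T}{\mu_T}=\KL\nu\mu-\KL{\alpha_t}{\beta_t}.
\end{equation}
In particular, $J(t)\to\KL\nu\mu$ as $t\to1$. For $e\in T$, write $x_e(T):=\nu_T(e\notin S)$ and $y_e(T):=\mu_T(e\notin S)$.

\begin{lemma}\label{lem:derivative}
We have $tJ'(t)=\sum_T\alpha_t(T)\sum_{e\in T}\psi\bigl(x_e(T),y_e(T)\bigr)$.
\end{lemma}

\begin{proof}
Let a dot denote $-t\,\partial_t$. From $\alpha_t(T)=\sum_{S\subseteq T}\nu(S)t^{|T|-|S|}(1-t)^{N-|T|}$ we get
\begin{align*}
\dot\alpha_t(T)&=\sum_{e\notin T}\alpha_t(T+e)x_e(T+e)-\alpha_t(T)\sum_{e\in T}x_e(T),\\
\alpha_t(T-e)&=\frac{1-t}t\,\alpha_t(T)x_e(T)\qquad(e\in T).
\end{align*}
The same identities hold for $\beta_t$ and $y$. With $h:=\alpha_t/\beta_t$, the second gives $h(T-e)/h(T)=x_e/y_e$. Omitting terms of zero weight,
\[
tJ'(t)=\sum_T\bigl(\dot\alpha_t\log h-h\dot\beta_t\bigr)(T)
=\sum_T\alpha_t(T)\sum_{e\in T}\Bigl(x_e\log\frac{x_e}{y_e}-x_e+y_e\Bigr).\qedhere
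\]
\end{proof}

\begin{lemma}\label{lem:local}
For every $T$ with $\alpha_t(T)>0$, we have $\sum_{e\in T}\psi(x_e,y_e)\leq N\KL{\nu_T}{\mu_T}$. If all marginals of $\mu_T$ are at most $p\leq1/24$, the factor $N$ can be replaced by $2/\log(1/p)$.
\end{lemma}

\begin{proof}
The relative entropy of coordinate $e$ alone is $\psi(x_e,y_e)+\psi(1-x_e,1-y_e)$. The first claim follows by data processing.

For the second, $\log z\leq z-1$ gives $\psi(x_e,y_e)\leq(x_e-y_e)^2/(1-p)$. In the other direction, Taylor's formula and $1-y_e\leq p$ give
\[
\psi(1-x_e,1-y_e)\geq(x_e-y_e)^2\int_0^1\frac{1-z}{p+z}\,dz\geq(x_e-y_e)^2\bigl(\log(1/p)-1\bigr).
\]
Since $(1-p)(\log(1/p)-1)\geq\frac12\log(1/p)$, it remains to sum over $e$ and apply \eqref{eq:EI} to $\mu_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
For $t\in[\theta,1)$, call $T$ \emph{bad} if some marginal of $\mu_T$ exceeds $2a/t$. Under $\beta_t$, the weights $\one_T/t$ are planted for the law with mass $t$ at $1/t$ and mass $1-t$ at $0$. By Theorem~\ref{thm:sparse}, $\beta_t(\text{bad})\leq\delta$.

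Note that $2a/t\leq2/\Lambda\leq1/24$. Put $\ell(t):=\log(t/(2a))\in[1,\log N]$, and let $J_{\rm bad}(t)$ be the contribution of bad sets to $J(t)$. Lemmas~\ref{lem:derivative} and~\ref{lem:local} give $tJ'\leq2J/\ell+NJ_{\rm bad}$. Equivalently, $(J/\ell^2)'\leq NJ_{\rm bad}/(t\ell^2)$. Integrating,
\begin{equation}\label{eq:integrated}
\frac{\KL\nu\mu}{\log^2N}\leq J(\theta)+N\int_\theta^1\frac{J_{\rm bad}(t)}{t\,\ell(t)^2}\,dt .
\end{equation}

Now take $\nu:=\operatorname{Law}(S_j\mid W)$, and let $D_j:=\Ex_W\KL\nu\mu$. By stationarity, the unconditional law of $S_j$ is at most $M\mu$. Also $\KL{\nu_T}{\mu_T}\leq\Ex_{\nu_T}[-\log\mu_T(S)]$. Averaging over $W$ therefore gives
\[
\Ex_WJ_{\rm bad}(t)\leq M\sum_{T\text{ bad}}\beta_t(T)\,\Ex_{\mu_T}[-\log\mu_T(S)]\leq MN\delta,
\]
because the entropy of $\mu_T$ is at most $N$. In the same way, $D_0\leq MN$.

By data processing and \eqref{eq:chain}, $D_{j+1}\leq D_j-\Ex_WJ(\theta)$. Since $\int_\theta^1dt/(t\ell^2)\leq1$, inequality \eqref{eq:integrated} yields
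\[
D_{j+1}\leq\Bigl(1-\frac1{\log^2N}\Bigr)D_j+MN^2\delta .
\]
Hence $D_k\leq MN\delta+MN^2\delta\log^2N\leq2MN^3\delta$. Pinsker's inequality completes the proof.
\end{proof}

\subsection{A Resampling Routine}

\begin{lemma}\label{lem:resample}
Assume that $\mu$ is log-concave and has a restricted sampler. Let $b>0$ be a vector and let $B\geq\max\{1,\sum_eb_e\}$. After $O(m)$ preprocessing, which depends only on $b$ and $B$, the following can be done for any positive weights $w$ that can be evaluated in constant time and satisfy $\mu_e^w\leq b_e$ for all $e$.

Given $S_0$ with law at most $M\mu^w$, we produce a set $S$ at cost $B\operatorname{polylog}(mM/\eta)$. For any previously generated variable $W$, the law of $(W,S)$ is within total variation distance $\eta$ of $\operatorname{Law}(W)\otimes\mu^w$.
\end{lemma}

\begin{proof}
Split the elements as in Section~\ref{sec:split}, so that $a=B/m\geq1/N$. Take $\delta:=\eta^2/(4MN^3)$. If $a\Lambda\geq1$, then $m\leq B\Lambda$, and one call to the restricted sampler on all of $E$ suffices.

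Otherwise, replace each element of $S_0$ by a uniformly random copy, run the field dynamics as in Theorem~\ref{thm:mix}, and merge the copies again. Each step adds at most $\theta N\leq2B\Lambda$ elements in expectation. They can be listed in time proportional to their number, using geometric skips. By the Chernoff bound and \eqref{eq:size}, every set $T$ has size at most $B\operatorname{polylog}(mM/\eta)$, except with probability $\eta/4$. Abort if this fails. Finally, run the restricted sampler with total error $\eta/4$.
\end{proof}

The cost depends only polylogarithmically on $M/\eta$. We take $\eta$ small enough to replace the outputs, one at a time, by exact independent samples with negligible total error. Below we treat them as exact.

\section{Proof of the main theorem}

\subsection{Sampling}

\begin{proof}[Proof of Theorem~\ref{thm:general}(1)]
We compute upper bounds on the marginals in rounds $j=0,1,\dots$, stopping once $2^j\geq m/r$. At the start of round $j$ we hold a vector $b$ with
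\[
b_e\geq\mu_e\quad\text{for all }e,\qquad\sum_eb_e\leq6r+2^{-j}m,
\]
together with a sample from $\mu$ independent of $b$. Initially $b=\one$, and the sample comes from the restricted sampler.

Let $\gamma$ be a small failure probability. In round $j$, use Lemma~\ref{lem:resample} to draw $k_j:=\lceil2^{j+4}\log(m/\gamma)\rceil$ samples, and one spare sample for the next round. Let $\hat p_e$ be the frequency of $e$ in the $k_j$ samples, and reset $b_e:=2\hat p_e+2^{-j-1}$.

If $\mu_e>2^{-j-1}$, the Chernoff bound gives $\hat p_e\geq\mu_e/2$ except with probability $\gamma/m$. By \eqref{eq:size}, $\sum_e\hat p_e\leq3r$ except with probability $(\mathrm e/8)^{rk_j}\leq\gamma$. So the invariant is preserved.

Up to logarithmic factors, round $j$ costs $2^j(r+2^{-j}m)=O(m)$. After $O(\log m)$ rounds we have $\sum_eb_e\leq7r$. Lemma~\ref{lem:resample} then gives each further sample at cost $r\operatorname{polylog}(mk/\eta)$.
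\end{proof}

\subsection{Counting}

We use the usual product estimator. Suppose that each of $K$ factors is the mean of a nonnegative variable whose second moment is at most $\mathrm e^2$ times its squared mean. Average $O(K/\eps^2)$ independent samples for each factor, and multiply the averages. By Chebyshev's inequality, the relative error is at most $\eps/10$ with probability $0.99$.

\begin{proof}[Proof of Theorem~\ref{thm:general}(2)]
Compute $b$ as above and split with $B=7r$. We now have $N\leq2m$ elements, with marginals at most $a$, where $7r\leq aN\leq14r$. Let $L$ be a large constant multiple of $\log(m/\eps)$, and define $\Lambda$ with $\delta:=\mathrm e^{-L}$. If $a\Lambda\geq1$, then $N=\tO(r)$, and we go directly to the last step with $w^*=\one$.

\medskip\noindent\emph{A planted path.}
Draw $S^*\sim\mu$ and independent exponential variables $\xi_e$ of mean $1$. For $s\geq1$, define
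\[
w_e(s):=\begin{cases}s\exp\bigl(-(s-1)\xi_e\bigr),&e\notin S^*,\\ s\exp\bigl(-(s-1)\xi_e/s\bigr),&e\in S^*.\end{cases}
\]
The first expression has mean $1$ and lies in $[0,s]$. Size-biasing it turns $\xi_e$ into an exponential variable of rate $s$, which gives the second expression. Thus $w(s)$ is planted for every $s$, and $w(1)=\one$.

Put $\Delta:=1/(150\sqrt{rL^3})$. Choose $1=s_0<\dots<s_K=1/(a\Lambda)$ with $\log(s_{i+1}/s_i)\leq\Delta$ and $K=\tO(\sqrt r)$. Let $\pi_i:=\mu^{w(s_i)}$ and $E_i:=S^*\cup\{e:(s_i-1)\xi_e\leq L\}$. With probability at least $0.99$, for all $i$ and $e$,
\begin{equation}\label{eq:good}
(\pi_i)_e\leq2aw_e(s_i),\qquad\xi_e\leq L,\qquad|E_i|\leq5LN/s_i .
\end{equation}
The first bound is Theorem~\ref{thm:sparse}, and the second is a union bound. For the third, note that $\Pr((s_i-1)\xi_e\leq L)\leq2L/s_i$ and $N/s_i\geq7r$. Then apply the Chernoff bound, and use \eqref{eq:size} for $|S^*|$. From now on, fix $S^*$ and $\xi$ satisfying \eqref{eq:good}.

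\medskip\noindent\emph{Consecutive distributions overlap.}
Fix $i<K$. Write $s:=s_i$, $w:=w(s_i)$ and $u_e:=w_e(s_{i+1})/w_e$. Then $u_e\leq\mathrm e^\Delta\leq2$ and $s_{i+1}-s\leq2s\Delta$. We claim that
\begin{equation}\label{eq:overlap}
\sum_e\bigl((\pi_i)_e+(\pi_{i+1})_e\bigr)(u_e+u_e^{-1}-2)\leq6a\sum_ew_e(u_e+u_e^{-1}-2)\leq2 .
\end{equation}
The first inequality follows from \eqref{eq:good}. For the second, consider two cases.
\begin{itemize}
\item Let $e\in E_i$. Either $e\in S^*$ or $s\xi_e\leq2L$, and in both cases $|\log u_e|\leq5L\Delta\leq1$. So $u_e+u_e^{-1}-2\leq50L^2\Delta^2$. As $w_e\leq s$, these elements contribute at most $1500\,aNL^3\Delta^2\leq1$.
\item Let $e\notin E_i$. Then $\xi_e\leq L<(s-1)\xi_e$, so $s\xi_e\leq2(s-1)\xi_e$ and
\[
w_e(u_e+u_e^{-1}-2)\leq\frac{w_e}{u_e}\leq s\exp\bigl(-(s-1)\xi_e+2s\Delta\xi_e\bigr)\leq s\,\mathrm e^{-L/2}.
\]
These elements contribute at most $6asN\mathrm e^{-L/2}\leq1$.
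\end{itemize}

The ratio $g(w(s_{i+1}))/g(w(s_i))$ equals $\Ex_{\pi_i}[u^S]$. By \eqref{eq:second} and \eqref{eq:overlap}, the relative second moment of $u^S$ is at most $\mathrm e^2$. The product estimator therefore computes $g(w(s_K))/g(\one)$ from $O(K^2/\eps^2)=\tO(r/\eps^2)$ samples.

\medskip\noindent\emph{Drawing the samples.}
By \eqref{eq:good}, $\sum_ew_e(s_i)\leq6LN$. Moreover $w(s)\leq2w(s_i)$ whenever $s_i\leq s\leq2s_i$. So Lemma~\ref{lem:resample} applies with $b=4aw(s_i)$ and $B=O(rL)$ to all stages in this range. Its preprocessing is repeated only $O(\log m)$ times, and each sample costs $\tO(r)$.

The first sample from $\pi_0=\mu$ comes from a fresh call to the restricted sampler. To pass from one stage to the next, observe that \eqref{eq:tangent} and \eqref{eq:overlap} give
\[
\Ex_{\pi_i}\left[\frac{\pi_i(S)}{\pi_{i+1}(S)}\right]=\Ex_{\pi_i}[u^S]\;\Ex_{\pi_i}[1/u^S]\leq\mathrm e^2 .
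\]
By Markov's inequality, for large $M$ the law $\pi_i$ is within distance $\mathrm e^2/M$ of a law bounded by $2M\pi_{i+1}$. With $M=\operatorname{poly}(m/\eps)$, a sample from $\pi_i$ is thus a valid start for the next stage.

\medskip\noindent\emph{The remaining small instance.}
Let $w^*$ equal $w(s_K)$ on $E_K$ and zero elsewhere. By \eqref{eq:good},
\[
0\leq1-\frac{g(w^*)}{g(w(s_K))}\leq\sum_{e\notin E_K}2aw_e(s_K)\leq N\mathrm e^{-L}\leq\frac\eps{10}.
\]
The support of $w^*$ has size at most $N^*:=70rL\Lambda=\tO(r)$. The restricted sampler therefore handles every reweighting of $w^*$ at cost $\tO(r)$.

Draw $A\sim\pi:=\mu^{w^*}$, and set $F(z):=\sum_Sc_S(w^*)^Sz^{|S\triangle A|}$. Then $F(1)=g(w^*)$, while $F(0)=c_A(w^*)^A$ can be evaluated. Furthermore,
\[
\Ex_A\left[\frac{F(z)}{F(0)}-1\right]=\sum_{X\neq\emptyset}z^{|X|}\,\Ex_A\left[\frac{\pi(A\triangle X)}{\pi(A)}\right]\leq(1+z)^N-1 .
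\]
For $z_0:=\eps/(2000N)$, it follows that $F(0)\leq F(z_0)\leq(1+\eps/10)F(0)$ with probability at least $0.99$.

Decrease $\log z$ from $0$ to $\log z_0$ in steps of size at most $1/\sqrt{N^*}$. Up to a known factor, a step reweights each element by some $u_e$ with $|\log u_e|\leq1/\sqrt{N^*}$. By \eqref{eq:second}, the relative second moment is at most $\mathrm e^2$. There are $\tO(\sqrt r)$ steps, so $\tO(r/\eps^2)$ samples estimate $F(z_0)/F(1)$.

The four approximations each have relative error at most $\eps/10$, and the failure probabilities sum to less than $1/4$. The total cost is $\tO(m+r^2/\eps^2)$.
\end{proof}

\subsection{A Restricted Sampler for Matroids}

The \emph{down-up walk} for a distribution on $k$-element sets drops a uniformly random element. It then adds an element with probability proportional to the weight of the resulting set.

\begin{proposition}[\cite{ALOVV21}]\label{prop:downup}
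For a log-concave distribution on $k$-element sets, the down-up walk from any set in the support is within total variation distance $\delta$ of that distribution after $O(k\log(k/\delta))$ steps.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The greedy algorithm finds $r$ and one base with $m$ queries. By Theorem~\ref{thm:general}, it remains to supply a restricted sampler.

Let $T$ be the support of $w$. The complements in $T$ of the bases are the bases of the dual of $\mathcal M|T$, with weights $1/(\lambda_ew_e)$. Apply Proposition~\ref{prop:downup} to these complements. One step adds a uniform $e\in T\setminus S$ to the current base $S$. It then removes an element $f$ of the unique circuit in $S+e$, with probability proportional to $1/(\lambda_fw_f)$.

To find $f$, sort $S+e$ by independent exponential clocks with these rates. Deleting the first $j$ elements leaves an independent set exactly when one of them lies in the circuit. Binary search thus finds the earliest circuit element, which has the required law, with $O(\log m)$ queries.
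\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

We hide many slightly biased bits in a direct sum of small matroids. The number of bases is sensitive to the bias, but a query reads only two new bits on average.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
For the term $m$, take $r$ coloops and $m-r$ loops. Turning a uniformly random loop into a parallel copy of a coloop doubles the number of bases. A query can detect the change only if it contains that element and none of the other loops. So $\Omega(m-r)=\Omega(m)$ queries are needed.

For the second term, let $\rho:=\lceil C_0\log(r/\eps)\rceil$ for a large constant $C_0$, and put $k:=2\rho$. If $C$ is large, then $\rho\leq r$. Partition the $\rho$-subsets of $\{1,\dots,k\}$ by their sum modulo $k$, and let $\mathcal C$ be a largest class \cite{GS80}. Then $|\mathcal C|\geq\binom k\rho/k$, and no two members of $\mathcal C$ differ by a single exchange. Consequently, for every $\mathcal H\subseteq\mathcal C$, the function
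\[
\operatorname{rk}_{\mathcal H}(X):=\min\{|X|,\rho\}-\one\{X\in\mathcal H\}
\]
is the rank function of a sparse paving matroid \cite{Knu74}. This matroid has $U-|\mathcal H|$ bases, where $U:=\binom k\rho$.

Take the direct sum of $b:=\lfloor r/\rho\rfloor\geq r/k$ such matroids, given by $\mathcal H_1,\dots,\mathcal H_b$. Add coloops and loops to reach rank $r$ and size $m$, which is possible since $m\geq2r$. Put
\[
\beta:=|\mathcal C|/U\in[k^{-2},1],\qquad\eta:=\frac{10\eps}{b\beta}\in\left[\frac\eps r,\frac{10\eps k^3}r\right].
\]
We show that $\Omega(\eta^{-2})$ queries are needed. We may assume $\eta\leq1/4$, since otherwise the bound $\Omega(m)$ already gives this.

Let the bits $\one\{X\in\mathcal H_j\}$, for $X\in\mathcal C$ and $j\leq b$, be independent. They have mean $1/2$ under $P_0$ and mean $1/2+\eta$ under $P_1$. For large $C_0$, we have $|\mathcal C|\geq8\eta^{-2}\log(200b)$. By Hoeffding's inequality, under either law all densities $|\mathcal H_j|/|\mathcal C|$ are within $\eta/4$ of their mean with probability at least $0.99$. On these events, the numbers of bases under $P_0$ and $P_1$ have ratio at least
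\[
\left(\frac{1-\beta(1/2+\eta/4)}{1-\beta(1/2+3\eta/4)}\right)^b\geq1+\frac{b\beta\eta}2=1+5\eps>\frac{1+\eps}{1-\eps}.
\]
The output laws of a correct algorithm are therefore at total variation distance at least $0.48$.

Suppose the algorithm makes at most $Q$ queries. A queried set is independent exactly when it contains no loop, has at most $\rho$ elements in each block, and its part in block $j$ is not in $\mathcal H_j$ for any $j$. To answer, read the relevant unread bits one at a time, stopping at the first $1$. Under $P_0$, at most $2Q$ bits are read in expectation.

Each new bit contributes $-\frac12\log(1-4\eta^2)\leq4\eta^2$ to the relative entropy of the transcript under $P_0$ with respect to $P_1$. By the chain rule, the total is at most $8Q\eta^2$. Pinsker's inequality now gives $Q\geq1/(20\eta^2)=\Omega\bigl(r^2/(\eps^2k^6)\bigr)$.
\end{proof}

\section{Concluding remarks}

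The lower bound has two immediate variants. It holds for counting spanning sets, which is matroid reliability at $p=1/2$. For this, take $U:=\sum_{j\geq\rho}\binom kj\leq k\binom k\rho$ in Section~\ref{sec:lower}, and note that the first example changes the count by a factor $3/2$. It also holds if the algorithm maintains a set, initially empty, and is told its rank after each insertion or deletion, because one update reads at most one bit. This is the matroid analogue of a dynamic connectivity structure. So the bound of \cite{FGZ26} cannot be improved by a polynomial factor by any method that uses only these operations and works for all matroids.

Two questions remain open. The first is whether the structure of graphs allows a truly subquadratic algorithm for reliability. The second is the cost of counting bases with unrestricted rank queries. One such query adds up bits from all blocks, so our lower bound does not apply.

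\appendix

\section{All-terminal reliability with arbitrary probabilities}

Theorem~\ref{thm:general} needs a bound on the expected number of surviving edges, and a restricted sampler. The first comes from contraction. The comparison through Harris's inequality is that of \cite{FGZ26}, but we select the edges by simulation so that the weights can be arbitrary.

\begin{lemma}\label{lem:contract}
In time $\tO(m)$ we can compute a contraction $G'$ of $G$ such that, with probability at least $0.99$,
\[
(1-\eps/10)\Rel(G')\leq\Rel(G)\leq\Rel(G'),\qquad\sum_{e\in E(G')}(1-p_e)=O(n\log(m/\eps)).
\]
\end{lemma}

\begin{proof}
Let $K:=\lceil4\log(10m/\eps)\rceil$. A \emph{thin} sample keeps each edge independently with probability $x_e:=1-p_e^{1/K}$. The surviving subgraph of $G$ is distributed as the union of $K$ independent thin samples.

Let $\gamma_e$ be the probability that the endpoints of $e$ are disconnected in a thin sample. The edge $e$ is a bridge of that sample with probability at least $x_e\gamma_e$. Hence $\sum_ex_e\gamma_e\leq n$.

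Using $O(\log m)$ thin samples, estimate every $\gamma_e$ to within $1/4$. Contract the set $F$ of edges whose estimate is at most $1/2$, and delete loops. Every remaining edge has $\gamma_e\geq1/4$ and $1-p_e\leq Kx_e$. So $\sum_{e\in E(G')}(1-p_e)\leq4Kn$.

Let $\mathcal A$ be the event that the surviving edges connect the endpoints of every $e\in F$. As $\gamma_e\leq3/4$ on $F$, we have $\Pr(\mathcal A)\geq1-m(3/4)^K\geq1-\eps/10$. The graph $G$ stays connected exactly when $\mathcal A$ holds and $G'$ stays connected. Both events are increasing, so they are positively correlated \cite{Har60}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
Pass to $G'$, which we may assume has an edge. Let $c_S$ be the probability that exactly the edges of $S$ survive if $S$ is connected and spanning, and let $c_S:=0$ otherwise. Then $g(\one)=\Rel(G')$. Under $\mu$, the edge $e$ is present and not a bridge with probability at most $1-p_e$. There are fewer than $n$ bridges, so $\Ex_\mu|S|=\tO(n)$.

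We use two results of Br\"and\'en and Huh \cite{BH20}. For a matroid on $k$ elements and $0<q\leq1$, the polynomial $\sum_Sq^{-\operatorname{rk}(S)}x^Sy^{k-|S|}$ is Lorentzian. Lorentzian polynomials are log-concave on the positive orthant, and are preserved by rescaling, limits and polarization. Letting $q\to0$ after rescaling, the same holds for the homogenized generating polynomials of spanning sets and of independent sets. In particular, $\mu$ is log-concave.

For the restricted sampler, we use the polarized walk on failed edges, as in \cite{CGZZ24}. Let $w$ have support $T$, and put $k:=|T|$ and $v_e:=p_e/((1-p_e)w_e)$. The set $I:=T\setminus S$ is independent in the cographic matroid of $T$. Pad it to size $k$ using a pool of $k$ dummy elements, and give the padded set weight $v^I/\binom k{|I|}$. This distribution is log-concave, and $T\setminus I$ has law $\mu^w$. By Proposition~\ref{prop:downup}, $O(k\log(k/\delta))$ steps suffice.

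A step inserts and deletes at most one edge of $S$. It needs the total $v$-weight of the non-bridges of $S$, and a non-bridge drawn in proportion to $v$. We obtain both from the dynamic bridge algorithm of \cite{HLT01}, in the form given in \cite{HRT18}. Subdivide parallel edges first, keeping the weight on one half.

That algorithm has polylogarithmic amortized update time. It maintains a spanning forest whose edges carry one of $O(\log m)$ cover levels, and the bridges are the forest edges of level $-1$. The labelled forest changes only by links, cuts, and operations that apply one map to all levels along a path.

Mirror these operations in a top tree \cite{AHLT05}. Each cluster stores the total weight of its path edges at each level, the total weight of its non-bridge edges off the path, and a pending map on levels. Clusters are merged and split in $O(\log m)$ time. Keep the non-forest edges, none of which is a bridge, in a balanced search tree with weight sums. The roots then give the total weight, and a random descent gives the required edge.

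Each step thus takes polylogarithmic amortized time, whatever the weights. Theorem~\ref{thm:general}(2) with $r=\tO(n)$ and error $\eps/2$, repeated a constant number of times to take the median, completes the proof.
\end{proof}

\begin{thebibliography}{ALOVV21}
\small
\bibitem[AD20]{AD20} N. Anari and M. Derezi\'nski. Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases. \emph{FOCS}, 2020.
\bibitem[AFFGW24]{AFFGW24} K. Anand, W. Feng, G. Freifeld, H. Guo and J. Wang. Approximate counting for spin systems in sub-quadratic time. \emph{ICALP}, 2024.
\bibitem[AHLT05]{AHLT05} S. Alstrup, J. Holm, K. de Lichtenberg and M. Thorup. Maintaining information in fully dynamic trees with top trees. \emph{ACM Trans. Algorithms} 1, 2005.
\bibitem[AJKPV22]{AJKPV22} N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. \emph{STOC}, 2022.
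\bibitem[ALOV19]{ALOV19} N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant. Log-concave polynomials II. \emph{STOC}, 2019.
\bibitem[ALOVV21]{ALOVV21} N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant and T.-D. Vuong. Log-concave polynomials IV. \emph{STOC}, 2021.
\bibitem[ALV22]{ALV22} N. Anari, Y. P. Liu and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. \emph{FOCS}, 2022.
\bibitem[AOV18]{AOV18} N. Anari, S. Oveis Gharan and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. \emph{FOCS}, 2018.
\bibitem[BH20]{BH20} P. Br\"and\'en and J. Huh. Lorentzian polynomials. \emph{Ann. of Math.} 192, 2020.
\bibitem[CE22]{CE22} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.
\bibitem[CFYZ21]{CFYZ21} X. Chen, W. Feng, Y. Yin and X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. \emph{FOCS}, 2021.
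\bibitem[CGZZ24]{CGZZ24} X. Chen, H. Guo, X. Zhang and Z. Zou. Near-linear time samplers for matroid independent sets with applications. \emph{RANDOM}, 2024.
\bibitem[FGZ26]{FGZ26} W. Feng, H. Guo and Y. Zhang. An $\tO(n^2)$-time sampler for zero-field ferromagnetic Ising models. arXiv:2609.26197, 2026.
\bibitem[Fre75]{Fre75} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem[GS80]{GS80} R. L. Graham and N. J. A. Sloane. Lower bounds for constant weight codes. \emph{IEEE Trans. Inform. Theory} 26, 1980.
\bibitem[Har60]{Har60} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem[HLT01]{HLT01} J. Holm, K. de Lichtenberg and M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. \emph{J. ACM} 48, 2001.
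\bibitem[HRT18]{HRT18} J. Holm, E. Rotenberg and M. Thorup. Dynamic bridge-finding in $\tO(\log^2n)$ amortized time. \emph{SODA}, 2018.
\bibitem[Knu74]{Knu74} D. E. Knuth. The asymptotic number of geometries. \emph{J. Combin. Theory Ser. A} 16, 1974.
\bibitem[Kol18]{Kol18} V. Kolmogorov. A faster approximation algorithm for the Gibbs partition function. \emph{COLT}, 2018.
\bibitem[\v SVV09]{SVV09} D. \v Stefankovi\v c, S. Vempala and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. \emph{J. ACM} 56, 2009.
\end{thebibliography}

\end{document}
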